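# A Sharp Order Condition for Nonparametric Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim et al. (2025) prove that deep feature instrumental variable (DFIV) regression attains the rate $n^{-2s/(2s+2\gamma+d_x)}$, up to logarithms, when the conditional expectation operator has degree of ill-posedness $\gamma$ and *maximal smoothness*. The number $d_z$ of instruments is absent from this rate and is restricted only by a dimension-counting lemma. We determine how small $\gamma$ can be. Suppose that $d_z<d_x$ and that the treatment is generated by a mechanism $X=g(Z,V)$ of Hölder order $\alpha\ge1$ in the instrument. Then no estimator, under any design, improves on the rate with
$$\gamma_*=\frac{\alpha d_x}{d_z}-1+\frac{d_x-d_z}{2},$$
and we construct designs attaining it. Equal forward and reverse link exponents, which the DFIV optimality theorem requires, raise the threshold by exactly $d_z/2$. If only the operator is assumed smooth, there is no order condition: maximally smooth designs exist for all $d_x,d_z$ and all $\gamma>0$. A scalar instrument can even make the problem well-posed, with smoothness arbitrarily close to maximal. For $d_z<d_x$ and $s>1$, we prove that the remaining endpoint is impossible.

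## 1 Introduction

In nonparametric instrumental variable (NPIV) regression, a treatment $X\in\mathcal X=[0,1]^{d_x}$, an outcome $Y$ and an instrument $Z\in\mathcal Z=[0,1]^{d_z}$ are related by
$$Y=f_{\rm str}(X)+\xi,\qquad \mathbb E[\xi\mid Z]=0.$$
The structural function solves $Tf_{\rm str}=\mathbb E[Y\mid Z]$, where $Tf=\mathbb E[f(X)\mid Z]$. When both stages are linear, identification requires the *order condition* $d_z\ge d_x$. A nonlinear first stage can evade it. For example, demand may depend on two endogenous prices while only one cost shifter is observed. The shifter moves the whole joint law of the prices, so it supplies infinitely many moment restrictions. We ask how informative these can be.

The question is raised by the analysis of DFIV (Xu et al., 2021) in Kim et al. (2025). They allow arbitrary $d_x,d_z$ and describe $T$ by link exponents $\gamma_1\le\gamma_0$ and by the order $s'$ of the Besov space into which $T$ sends functions of smoothness $s$. Their Lemma 3.2 compares metric entropies to obtain
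$$s'/d_z\le (s+\gamma_0)/d_x. \tag{1}$$
When $\gamma_0=\gamma_1=\gamma$ and (1) is an equality, their Corollary 3.8 gives, up to logarithms, the optimal squared error
$$\varepsilon_n(\gamma):=n^{-\frac{2s}{2s+2\gamma+d_x}}.$$
They illustrate equality in (1) only for $d_x=d_z$. Neither that example nor the proof of (1) uses the positivity of $T$. It is therefore not clear which exponents, and hence which rates, an actual joint law of $(X,Z)$ can produce.

**Table 1.** Infimum of the attainable degrees of ill-posedness when $d_z<d_x$. The last column shows $\varepsilon_n$ for $d_x=2$, $d_z=1$, $\alpha=1$, $s=2$.

| First stage | Threshold | Example |
|---|---|---|
| $C^\alpha$ mechanism, earlier bound from (1) | at least $\alpha(d_x/d_z-1)$ | $n^{-1/2}$ |
| $C^\alpha$ mechanism | $\gamma_*$ | $n^{-4/9}$ |
| $C^\alpha$ mechanism with bounded density or with $\gamma_0=\gamma_1$ | $\gamma_*+d_z/2$ | $n^{-2/5}$ |
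| Maximally smooth operator | $0$ | $n^{-2/3}$ |

**Our contributions.**

- We prove a minimax lower bound for *every* design with a smooth mechanism and $d_z<d_x$. It needs no link condition and no assumption on the marginals, and it is attained up to constants (Theorem 3.1).
- We find, up to its boundary, the set of link exponents that such designs can have (Theorem 3.2). This locates the fastest rate covered by the DFIV optimality theorem and shows that other designs are polynomially faster (Corollary 3.3).
- We show that (1) is sharp for all dimensions and all $\gamma>0$ when no smooth mechanism is required (Theorem 4.1). For $d_z<d_x$ and $s>1$, exactly one of the pairs $(\gamma,s')$ allowed by (1) cannot occur (Theorem 4.2).

Section 2 fixes the setting, Sections 3 and 4 state the results, and Section 5 explains the exponent. Complete proofs are in the appendix.

### 1.1 Comparison with Existing Works

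**Rates for NPIV.** Hall and Horowitz (2005), Chen and Reiss (2011) and Chen and Christensen (2018) derive minimax rates for a given degree of ill-posedness. The kernel analyses of Meunier et al. (2024) and Baquet and Van Bever (2026), and the flow-based analysis of Kang et al. (2026), also take a link condition as input. We instead derive the ill-posedness from the first stage and optimize over designs. The closest result we know is (1).

**Identification with few instruments.** Newey and Powell (2003) relate identification to completeness, which reduces to the rank condition in Gaussian models. Andrews (2017) builds complete distributions from bilinear orthonormal expansions, and our bounded-density designs have this form. A square-integrable density forces $\gamma_0>d_x/2$, so Theorem 4.1 needs a different way of keeping the kernel positive. Caetano and Escanciano (2021) identify several effects from one instrument by using covariates. These works concern identification rather than the best attainable rate.

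**Smoothness and singular values.** Bounding singular values by piecewise polynomial approximation goes back at least to Birman and Solomyak (1977). Koch et al. (2021) develop entropy arguments of the same kind as (1) for general inverse problems. Our lower bound combines the approximation step with a count of how much probability a mechanism can transport, and it allows singular conditional laws. The constructions borrow the flow of Moser (1965), local polynomial expansions in the manner of Alpert (1993), and the wavelet–vaguelette inversion of Donoho (1995).

## 2 Background and Setting

### 2.1 Designs and Minimax Risk

A *design* is a joint law $P$ of $(X,Z)$. It is *regular* if both marginals have densities bounded above and away from zero. Put $\rho=d_x/d_z$. Besov spaces $B^s_{p,q}$ are defined through the moduli of smoothness $w_{r,p}$, with $s>0$, $1\le p\le\infty$ and $0<q\le\infty$. Define
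$$\mathcal R_n(P)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f_{\rm str}\|^2_{L^2(\mathcal X)}.$$
The supremum is over models with design $P$ in which $\|f_{\rm str}\|_{B^s_{p,q}}\le1$, $|f_{\rm str}|\le1$, and $\eta=Y-Tf_{\rm str}(Z)$ is centered and $1$-subgaussian given $Z$. The estimator knows $P$ and sees $n$ independent copies of $(X,Y,Z)$. Lower bounds on $\mathcal R_n(P)$ therefore hold for any number $m$ of additional Stage 1 samples of $(X,Z)$.

**Definition 2.1 (smooth mechanism).** Let $\alpha\ge1$. We write $P\in\mathcal M_\alpha(L)$ if $P$ can be realized as $X=g(Z,V)$, with $V$ independent of $Z$ and $\|g(\cdot,v)\|_{C^\alpha(\mathcal Z)}\le L$ for every $v$. For integer $\alpha$, the derivatives of order $\alpha-1$ need only be Lipschitz.

The variable $V$ may take values in any measurable space, and no regularity in $v$ is required. The definition says that each unit responds smoothly to the instrument.

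### 2.2 Link and Smoothness Conditions

Let $\omega_{k,\ell}$ be the tensor product B-splines of coordinate degree $r$ and knot spacing $2^{-k}$ that do not vanish identically on $\mathcal X$. They are nonnegative and sum to one there. Let $\Pi_k$ be the $L^2(P_X)$ projection onto their span $P_r^{/k}$. In each statement, $r\ge2$ is any fixed integer exceeding those of $s$, $\gamma_0$ and $\alpha d_x$ that occur in it. Assumptions 3, 5 and 4 of Kim et al. (2025) are, respectively,
$$\|T(f-\Pi_kf)\|_{L^2(P_Z)}\lesssim2^{-\gamma_1k}\|f-\Pi_kf\|_{L^2(P_X)}, \tag{L}$$
$$\|Tf\|_{L^2(P_Z)}\gtrsim2^{-\gamma_0k}\|f\|_{L^2(P_X)}\quad\text{for } f\in P_r^{/k}, \tag{R}$$
$$T:B^s_{p,q}(\mathcal X)\to B^{s'}_{p',q'}(\mathcal Z)\ \text{ is bounded}. \tag{S}$$
The operator has *maximal smoothness* if (1) is an equality. Our constructions satisfy (L) for all $f\in L^2$, and our impossibility results use it only for splines.

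## 3 Theoretical Analysis of Smooth Mechanisms

Throughout this section $d_z<d_x$, and
$$\gamma_*=\alpha\rho-1+\frac{d_x-d_z}{2},\qquad \gamma_{**}=\gamma_*+\frac{d_z}{2}.$$
Existence statements assume that $L$ exceeds a constant depending only on $\alpha,r,d_x,d_z$.

### 3.1 Upper and Lower Bounds over All Designs

**Theorem 3.1 (optimal rate over designs).**

1. *Every $P\in\mathcal M_\alpha(L)$ satisfies $\mathcal R_n(P)\ge c\,\varepsilon_n(\gamma_*)$. If $X$ also has a conditional density given $Z$ bounded by $L$, then $\mathcal R_n(P)\ge c\,\varepsilon_n(\gamma_{**})$. The constant $c>0$ does not depend on $P$ or $n$.*
2. *Let $p\ge2$. For every $n$, each bound is attained up to a constant by a design in the corresponding class with uniform marginals. In particular,*
$$\inf_{P\in\mathcal M_\alpha(L)}\mathcal R_n(P)\asymp n^{-\frac{2s}{2s+2\gamma_*+d_x}}.$$
*Each class also contains a single design attaining its bound for all $n\ge2$, with $n$ replaced by $n/\log^4n$.*

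A $C^\alpha$ mechanism preserves Hölder smoothness up to order $\alpha$, so (1) with $s=s'\uparrow\alpha$ gives $\gamma_0\ge\alpha(\rho-1)$. The true threshold is larger by $\alpha-1+(d_x-d_z)/2$.

For $d_z=d_x$, the design $X=Z$ has $\gamma=0$. The first missing instrument therefore costs more than $\alpha-1/2$ degrees of ill-posedness. If $d_z<d_x$ and a design has a $C^\alpha$ mechanism for every $\alpha$, no polynomial rate is possible.

### 3.2 Attainable Link Exponents

**Theorem 3.2 (order condition for link exponents).** *Let $0\le\gamma_1\le\gamma_0$.*

1. *If a regular $P\in\mathcal M_\alpha(L)$ satisfies (L) and (R), then*
$$\gamma_0\ge\gamma_*+\min\{\gamma_1,\ d_z/2\}. \tag{2}$$
2. *If (2) is strict, some $P\in\mathcal M_\alpha(L)$ with uniform marginals satisfies (L) and (R). Equality is also attainable when $0<\gamma_1\le d_z/2$. If $\gamma_0=\gamma_1>\gamma_{**}$, the design can be chosen with bounded density and with maximal smoothness for $p\ge2$, $p'=2$, $q'=q$.*

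Setting $\gamma_0=\gamma_1$ in (2) gives the following.

**Corollary 3.3 (range of the DFIV optimality theorem).** *Among regular designs in $\mathcal M_\alpha(L)$, the hypotheses of Corollary 3.8 of Kim et al. (2025) can be met for every $\gamma>\gamma_{**}$ and for no $\gamma<\gamma_{**}$.*

By their result, DFIV with $m\asymp n$ thus comes arbitrarily close to the best exponent available under a bounded density. The designs that attain $\varepsilon_n(\gamma_*)$ up to logarithms are polynomially faster, and they necessarily have unequal link exponents.

## 4 Separation between Operator and Mechanism Smoothness

Condition (S) constrains averages over $V$ rather than individual responses. It turns out to impose no order condition.

**Theorem 4.1 (sharpness of (1)).** *Let $d_x,d_z\ge1$ be arbitrary and take $(p',q')=(p,q)$.*

1. *For every $\gamma>0$ there is a design with uniform marginals and a joint density that satisfies (L) and (R) with $\gamma_0=\gamma_1=\gamma$, and (S) with $s'=(s+\gamma)/\rho$.*
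2. *For every $0<s'<s/\rho$ there is a design with uniform marginals that satisfies (S) and $\|Tf\|_2\asymp\|f\|_2$ for all $f\in L^2(\mathcal X)$.*

For $p\ge2$, the DFIV guarantee can therefore be arbitrarily close to the unconfounded regression rate $n^{-2s/(2s+d_x)}$, with one instrument and any number of treatments.

This leaves the endpoint $\gamma=0$, $s'=s/\rho$. For $d_z=1$, $s<1$ and $p=q=\infty$, it is attained by taking $X$ to be the Hilbert curve evaluated at $Z$. Higher smoothness rules it out.

**Theorem 4.2 (the excluded endpoint).** *If $d_z<d_x$ and $s>1$, no regular design satisfies (R) with $\gamma_0=0$ and (S) with $s'=s/\rho$, for any $p'\ge1$ and $q'>0$.*

**Remark 4.3.** The endpoint matters for the adaptivity results of Kim et al. (2025) with $p<2$. Their Assumption 6 extends the bound in (R) to sparse combinations of B-splines of resolution $K=\lceil C^*k\rceil$, where $C^*>1$. For a regular design, a local dimension count gives a nonzero combination of $O(1)$ such B-splines orthogonal to $P_r^{/K-1}$. Then (L) forces $\gamma_0\ge C^*\gamma_1$, so equal link exponents must vanish.

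In the setting of Theorem 4.2, no regular design therefore meets the hypotheses of the exact optimality statement in their Corollary 4.2. Their separation from linear estimators tolerates a slightly smaller $s'$, and Theorem 4.1(2) supplies designs for it in all dimensions.

## 5 Proof Sketch of the Order Condition

At resolution $\delta$ there are about $\delta^{-d_x}$ unknown coefficients. Distinguishing them requires features of $Tf$ at scale $\tau\asymp\delta^\rho$ in $z$. On that scale, $g(\cdot,v)$ is within $\tau^\alpha$ of a polynomial. This displacement changes a bump of width $\delta$ by $\tau^\alpha/\delta=\delta^{\alpha\rho-1}$.

A second loss comes from averaging over $V$. While $z$ crosses a cube of side $\delta$, each unit visits $O(1)$ cells of $\mathcal X$. There are only $\delta^{-d_z}$ such cubes, so most cells never receive conditional mass much above $\delta^{d_x-d_z}$. Square-root cancellation then costs $\delta^{(d_x-d_z)/2}$. The product of the two losses is $\delta^{\gamma_*}$.

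To attain the bound, we let $d_z$ coordinates of $X$ follow a folded copy of $Z$ and write a small oscillation onto the resulting moving slab of mass. The slab is even under a reflection of $z$ and the oscillation is odd, so the slab cannot mask the signal.

Theorem 4.1 removes the speed limit. Mass is concentrated along two matched trees of cubes. Each generation borrows from its parent to cancel its own low-order moments, which preserves both positivity and smoothness.

## 6 Conclusion

With a smooth mechanism, too few instruments force a degree of ill-posedness of at least $\gamma_*$, and this value is sharp. With only a smooth operator, the count (1) is sharp for every $\gamma>0$. We have not determined the optimal rate over designs for $p<2$ or $\alpha<1$, or the remaining boundary cases of (2).

# Appendix

## A Multiscale Kernels

In Appendices A–C, norms and integrals refer to Lebesgue measure. A kernel $K(z,x)$ is identified with its integral operator. We use Schur's test: for $1\le p\le\infty$,
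$$\|K\|_{p\to p}\le[K]:=\sup_z\int|K|\,dx+\sup_x\int|K|\,dz.$$

### A.1 Preliminaries

Fix an integer $b\ge1$ and put $\delta_k=2^{-bd_zk}$ and $\tau_k=2^{-bd_xk}$. Thus $\tau_k=\delta_k^\rho$ and $\tau_k^{d_z}=\delta_k^{d_x}$. Let $\mathcal Q_k$ be the partition of $\mathcal X$ into cubes of side $\delta_k$, and let $\hat Q\in\mathcal Q_{k-1}$ be the parent of $Q\in\mathcal Q_k$. Fix a smooth probability density $h$ supported in $[1/4,3/4]^{d_x}$, and let $h_Q$ be the density obtained by rescaling it to $Q$.

For $Q\in\mathcal Q_k$ with $k\ge1$, let $A_Qf$ be the $L^2(h_Q)$ projection of $f$ onto polynomials of coordinate degree at most $r$. At the root, put $A_{\mathcal X}f=\int hf$. By scaling, for $y\in Q$,
$$A_Qf(y)=\langle\kappa_{Q,y},f\rangle,\qquad\int\kappa_{Q,y}=1,\qquad|\kappa_{Q,y}|+\delta_k|\nabla_y\kappa_{Q,y}|\le C_0h_Q. \tag{3}$$
Here $\kappa_{Q,y}$ is $h_Q$ times a polynomial, and $C_0$ does not depend on $b$.

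Put $A_kf=\sum_{Q\in\mathcal Q_k}1_QA_Qf$ and $D_k=A_k-A_{k-1}$. The projections $A_Q$ are uniformly bounded on $L^p(Q)$, so Whitney's inequality (DeVore and Popov, 1988) gives $\|f-A_kf\|_p\lesssim w_{r,p}(f,\delta_k)$ for $k\ge1$. Consequently
$$\big\|\big(\delta_k^{-s}\|f-A_kf\|_p\big)_{k\ge0}\big\|_{\ell^q}\lesssim\|f\|_{B^s_{p,q}}. \tag{4}$$

For $k\ge1$, let $\Lambda_k$ consist of the pairs $\lambda=(Q,y)$, where $Q\in\mathcal Q_k$ and $y$ belongs to the regular grid of $(r+1)^{d_x}$ points in $Q$. Put $\psi_\lambda=\kappa_{Q,y}-\kappa_{\hat Q,y}$. Each $\psi_\lambda$ is an $L^1$-preserving rescaling of one of finitely many smooth functions with mean zero. It is supported in the box of points of $\hat Q$ at distance at least $\delta_k/4$ from $\partial\hat Q$. Since $\langle\psi_\lambda,f\rangle$ is the value at $y$ of the polynomial $D_kf|_Q$,
$$\|D_kf\|_2^2\asymp\delta_k^{d_x}\sum_{\lambda\in\Lambda_k}\langle\psi_\lambda,f\rangle^2. \tag{5}$$

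*Even* and *odd* will refer to the reflection $\iota$ of $\mathcal Z$ that sends $z_1$ to $1-z_1$. Fix an integer $M>\max\{r,2r/\rho\}$ and a compactly supported $C^M$ wavelet on $\mathbb R^{d_z}$ with orthonormal dyadic dilates and translates (Daubechies, 1988). Those supported in $\mathcal Z\cap\{z_1\le1/2\}$ remain orthonormal under $u\mapsto(u-u\circ\iota)/\sqrt2$. We call the resulting functions *odd wavelets* and describe them by their support in this half of $\mathcal Z$.

Each construction chooses odd functions $u_\lambda$, orthonormal over all of $\bigcup_k\Lambda_k$, and uses the signal kernels
$$S_k(z,x)=\delta_k^{d_x/2}\sum_{\lambda\in\Lambda_k}u_\lambda(z)\psi_\lambda(x).$$

### A.2 Verifying the Link and Smoothness Conditions

**Lemma A.1.** *Consider a design with uniform marginals and let $0<\gamma<r$. In (2) and (3) below, assume that $Tf=\int f+\sum_{k\ge1}(K_kf-\int K_kf)$.*

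1. *If the odd part of $Tf$ is $\sum_k\sigma_kS_kf$ with $\sigma_k\gtrsim\delta_k^\gamma$, then $T$ is injective on $L^2$ and (R) holds with $\gamma_0=\gamma$.*
2. *If $\|\partial_x^aK_k\|_{2\to2}\lesssim\delta_k^{\gamma-|a|}$ for $|a|\le r$, then (L) holds with $\gamma_1=\gamma$.*
3. *If $K_kA_{k-1}=0$ and $\|\partial_z^aK_k\|_{p\to p}\lesssim\delta_k^\gamma\tau_k^{-|a|}$ for $|a|\le M$, then $T:B^s_{p,q}\to B^{s'}_{p,q}$ is bounded for $s'=(s+\gamma)/\rho$.*

*Proof.* For the first claim, orthonormality and (5) give $\|D_kf\|_2\lesssim\sigma_k^{-1}\|Tf\|_2$. Also $|\int f|=|\int Tf|\le\|Tf\|_2$. Since $A_kf\to f$ in $L^2$ and $A_0f$ is constant,
$$f=\int f+\sum_{k\ge1}\Big(D_kf-\int D_kf\Big). \tag{6}$$
This proves injectivity. For $f\in P_r^{/j}$, the sum stops at the first $k\ge1$ with $\delta_k\le2^{-j}$. Summing a geometric series gives $\|f\|_2\lesssim2^{\gamma j}\|Tf\|_2$.

For the second claim, apply the spline approximation bound $\|(I-\Pi_j)F\|_2\lesssim2^{-jr}\|F\|_{W_2^r}$ to functions in the range of $K_k^*$. This gives
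$$\|K_k(I-\Pi_j)\|_{2\to2}\lesssim\delta_k^\gamma\min\{1,2^{-j}/\delta_k\}^r.$$
The sum over $k$ is $O(2^{-\gamma j})$, and $\int(f-\Pi_jf)=0$.

For the third claim, put $e_k=\delta_k^{-s}\|f-A_{k-1}f\|_p$. Then $\|\partial^aK_kf\|_p\lesssim\tau_k^{s'-|a|}e_k$, so
$$\tau_j^{-s'}w_{M,p}(Tf,\tau_j)\lesssim\sum_k\min\{1,\tau_j/\tau_k\}^M(\tau_k/\tau_j)^{s'}e_k.$$
As $0<s'<M$, this is the convolution of $(e_k)$ with a geometrically decaying sequence. Take $\ell^q$ norms and use (4). ∎

## B Proofs of Theorems 3.1(2) and 3.2(2)

Take $b=1$. We build a mechanism for each scale $k\ge1$ and then mix the scales. In B.1 and B.2 we write $\delta=\delta_k$ and $\tau=\tau_k\le\delta$. No constant depends on $k$.

### B.1 Realizing a Perturbation by a Mechanism

**Lemma B.1.** *Let $X^0=g^0(z,V)$ have uniformly bounded $z$-derivatives up to order $M$ and a density $\mathsf p^0(\cdot\mid z)$ smooth on $\mathcal X$. Let $\mathbf v(\cdot,z)$ be a vector field supported in the interior of $\mathcal X$, such that $\mathsf p^0(\cdot\mid z)$ equals a constant $B>0$ on its support. Suppose that*
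$$|\partial_x^a\partial_z^{a'}\mathbf v|\le c_0B\,\tau^{\alpha}\delta^{-|a|}\tau^{-|a'|},\qquad |a|\le M+1,\ |a'|\le M, \tag{7}$$
*with $c_0$ a small constant. Then $\mathsf p^0+\operatorname{div}_x\mathbf v$ is generated by a mechanism with bounded $C^\alpha$ norm.*

*Proof.* Put $\phi=\operatorname{div}_x\mathbf v$. Since $\tau^\alpha\le\delta$, we have $|\phi|\le B/2$. Following Moser (1965), let $\Phi_z$ be the time-one map of
$$\dot x=-\mathbf v(x,z)/(B+t\phi(x,z)).$$
The densities $\mathsf p^0+t\phi$ solve the continuity equation for this flow. Hence $\Phi_z(X^0)$ has density $\mathsf p^0+\phi$.

In the variables $x/\delta$ and $z/\tau$, the velocity and its derivatives up to order $M$ are $O(\tau^\alpha/\delta)$. By Gronwall's inequality for the variational equations, the same holds for the displacement. In the original variables this reads
$$|\partial_x^a\partial_z^{a'}(\Phi_z(x)-x)|\lesssim\tau^\alpha\delta^{-|a|}\tau^{-|a'|},\qquad |a|+|a'|\le M.$$
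By the chain rule and $\tau\le\delta$, the $j$th derivatives of $z\mapsto\Phi_z(g^0(z,v))-g^0(z,v)$ are $O(\tau^{\alpha-j})$ for $j\le\lceil\alpha\rceil$. Treating distances below and above $\tau$ separately bounds its $C^\alpha$ norm. ∎

A smooth function with mean zero supported in a box is the divergence of a smooth field supported in that box, as one sees by integrating one coordinate at a time. By scaling, $\psi_\lambda=\operatorname{div}\Psi_\lambda$ with $|\partial^a\Psi_\lambda|\lesssim\delta^{1-d_x-|a|}$. Each $x$ lies in the support of $O(1)$ of the fields $\Psi_\lambda$, $\lambda\in\Lambda_k$.

We will also need flat instrument functions. Take $N'$ disjointly supported odd wavelets of width comparable to $\tau$, where $N'\in[N,2N)$ is a power of two, and multiply them by a normalized Hadamard matrix. This yields at least $N$ orthonormal odd functions with
$$|\partial^au|\lesssim N^{-1/2}\delta^{-d_x/2}\tau^{-|a|}. \tag{8}$$

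### B.2 Two Single-Scale Mechanisms

**The diffuse mechanism.** Let $X^0$ be uniform, so $B=1$. Use wavelets of resolution $kd_x+\ell_0$, with $\ell_0$ a large constant, and apply (8) with $N=|\Lambda_k|\asymp\delta^{-d_x}$. Since $\gamma_{**}+1-d_x/2=\alpha\rho$, the field
$$\mathbf v=c\,\delta^{\gamma_{**}+d_x/2}\sum_\lambda u_\lambda\Psi_\lambda$$
satisfies (7) for small $c$. Lemma B.1 realizes the conditional density
$$\mathsf p_k=1+c\,\delta_k^{\gamma_{**}}S_k\le3/2. \tag{9}$$
The operator $\partial_x^a\partial_z^{a'}S_k$ takes inner products with boundedly overlapping functions, applies an isometry, and sums disjointly supported functions. Therefore
$$\|\partial_x^a\partial_z^{a'}S_k\|_{2\to2}\lesssim\delta_k^{-|a|}\tau_k^{-|a'|}. \tag{10}$$

**The tracking mechanism.** Put $t(z_1)=3z_1(1-z_1)$. Let $W$ be uniform on $[0,1/4]$, and let $\varphi$ be smooth and nondecreasing, equal to $0$ below $0.6$ and to $1$ above $0.7$. Define
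$$\zeta^+(z,W)=\big(t(z_1)+W\varphi(t(z_1)),\,z_2,\dots,z_{d_z}\big)\in[0,1]^{d_z},\qquad\zeta^-=\iota\circ\zeta^+.$$
These maps are smooth and even in $z$. For uniform $Z$, the vectors $\zeta^\pm(Z,W)$ have bounded densities. Indeed, where $t\le0.7$ the first coordinate is two-to-one in $z_1$ with derivative bounded away from zero, and where $t>0.7$ the uniform variable $W$ is added. Moreover, for every $y\in[0,1]^{d_z}$ there are a sign and a point $z$ with $z_1\le1/4$ such that $\zeta^\pm(z,W)=y$ for all $W$.

Put $e=2^{-d_z}/8$. Let $U$ have a smooth density, compactly supported in $(0,1)^{d_z}$ and equal to a constant $B_0>0$ on $[e,1-e]^{d_z}$. Let $U'$ be uniform on $[0,1]^{d_x-d_z}$. Draw $W$, $U$, $U'$ and a fair sign independently, and set
$$X^0=\big((1-\delta_{k-1})\zeta^\pm(z,W)+\delta_{k-1}U,\ U'\big).$$

Group the indices $\lambda=(Q,y)$ by the projection $F$ of $\hat Q$ onto the first $d_z$ coordinates. Each group has $N\asymp\delta^{d_z-d_x}$ members. Write $F=(1-\delta_{k-1})y_F+\delta_{k-1}[0,1]^{d_z}$ with $y_F\in[0,1]^{d_z}$, taking $y_F=0$ if $k=1$. Since $\zeta^\pm$ is Lipschitz, we can assign to $F$ a sign and a cube $R_F\subset\mathcal Z\cap\{z_1<1/2\}$ of side comparable to $\delta$ on which
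$$|\zeta^\pm(z,W)-y_F|_\infty\le e\,\delta_{k-1}\quad\text{for all }W.$$
The points $y_F$ are $\delta_{k-1}$-separated, so cubes with the same sign are disjoint.

Condition on $W$ and on the sign of $F$, and let $z\in R_F\cup\iota R_F$. Since $\delta/4=2e\delta_{k-1}$, the density of $X^0$ equals
$$B=B_0\delta_{k-1}^{-d_z}\asymp\delta^{-d_z}$$
on the support of every $\Psi_\lambda$ in the group of $F$.

For this group use odd wavelets in $R_F$, of resolution $kd_x+\ell_0$ for sign $+$ and $kd_x+\ell_0+1$ for sign $-$. For large $\ell_0$ there are enough disjointly supported ones, because $(\delta/\tau)^{d_z}\asymp N$. As $d_x\ge2$, different scales use different resolutions. Thus (8) provides a globally orthonormal family with $|\partial^au_\lambda|\lesssim\delta^{-d_z/2}\tau^{-|a|}$.

Summing over the groups of the chosen sign, put $\mathbf v=c\,\delta^{\gamma_*+d_x/2}\sum u_\lambda\Psi_\lambda$. Then
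$$|\mathbf v|/B\lesssim c\,\delta^{\gamma_*+1-(d_x-d_z)/2}=c\,\tau^\alpha,$$
and the derivatives satisfy (7) in the same way. Apply Lemma B.1 conditionally on $W$ and the sign, and then average. We obtain
$$\mathsf p_k=\mathsf p_k^0+\tfrac c2\,\delta_k^{\gamma_*}S_k,\qquad \mathsf p_k^0\text{ even},\qquad[\partial_x^a\mathsf p_k]\lesssim\delta_k^{-|a|}\quad(|a|\le r). \tag{11}$$
To check the last bound, note that before averaging, $\partial_x^a$ of the density is $O(\delta^{-d_z-|a|})$ and is supported in a slab of volume $O(\delta^{d_z})$. A given $x$ lies in that slab with probability $O(\delta^{d_z})$ over $(Z,W)$, because $\zeta^\pm(Z,W)$ has bounded density.

### B.3 Putting Things Together

For either family, $\bar{\mathsf p}_k=\int\mathsf p_k\,dz$ is uniformly bounded. Given weights $\pi_k\ge0$ with sufficiently small sum, take $Z$ uniform and
$$\mathsf p(x\mid z)=\sum_k\pi_k\mathsf p_k(x\mid z)+\Big(1-\sum_k\pi_k\bar{\mathsf p}_k(x)\Big).$$
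The last term is nonnegative and independent of $z$, so it corresponds to a constant mechanism. Including the mixture label in $V$ gives a design in $\mathcal M_\alpha(L)$ with uniform marginals. In the diffuse case its density is at most $3/2$.

The odd part of $T$ is $\sum_k\sigma_kS_k$ with $\sigma_k\asymp\pi_k\delta_k^{\bar\gamma}$. Here $\bar\gamma=\gamma_*$ for the tracking family and $\bar\gamma=\gamma_{**}$ for the diffuse family.

**Proof of Theorem 3.2(2).** There are three cases.

- For $0<\gamma_1\le d_z/2$, use the tracking family with $\pi_k=c\delta_k^{\gamma_1}$. By (11) and Lemma A.1 with $K_k=\pi_k\mathsf p_k$, the design satisfies (L), and (R) with exponent $\gamma_*+\gamma_1$.
- For $\gamma_1=0$, condition (L) is automatic. The tracking family with $\pi_k=ck^{-2}$ gives every $\gamma_0>\gamma_*$.
- For $\gamma_0>\gamma_{**}$, use the diffuse family with $\pi_k=c\delta_k^{\gamma_0-\gamma_{**}}$. Now $K_k$ can be taken to be a constant multiple of $\delta_k^{\gamma_0}S_k$, and $S_kA_{k-1}=0$. By (10), all parts of Lemma A.1 apply with $\gamma=\gamma_0$ and $p=2$. Condition (L) persists for smaller exponents, and $B^s_{p,q}\subset B^s_{2,q}$ for $p\ge2$. ∎

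**Proof of Theorem 3.1(2).** Write $f=f_{\rm str}$. Then $\mathbb EY=\int f$ and
$$\mathbb E[Yu_\lambda(Z)]=\sigma_k\delta_k^{d_x/2}\langle\psi_\lambda,f\rangle,\qquad\lambda\in\Lambda_k.$$
The corresponding sample means have variance at most $2/n$, since $\mathbb E[Y^2\mid Z]\le2$. Interpolate the estimated values $\langle\psi_\lambda,f\rangle$ on each cube to obtain $\hat D_k$. By the norm equivalence in (5),
$$\mathbb E\|\hat D_k-D_kf\|_2^2\lesssim\delta_k^{-d_x}/(n\sigma_k^2).$$
Let $\hat f=\bar Y+\sum_{k\le K}(\hat D_k-\int\hat D_k)$. By (4), (6) and $p\ge2$,
$$\big(\mathbb E\|\hat f-f\|_2^2\big)^{1/2}\lesssim\delta_K^s+n^{-1/2}\sum_{k\le K}\pi_k^{-1}\delta_k^{-\bar\gamma-d_x/2}.$$
Take $\pi_k=c\,2^{k-K}$ for $k\le K$ and $\pi_k=0$ otherwise. Since $d_z(\bar\gamma+d_x/2)>1$, the last term dominates the sum. Choosing $\delta_K^{-(2s+2\bar\gamma+d_x)}\asymp n$ gives risk $O(\varepsilon_n(\bar\gamma))$. The fixed weights $\pi_k=ck^{-2}$ multiply the variance bound by $O(K^4)$, which gives the final assertion. ∎

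## C Proof of Theorem 4.1

### C.1 Positive Ill-Posedness

We match a cube $R_Q\subset\mathcal Z$ to each $Q$. Start from $R_{\mathcal X}=[1/8,3/8]^{d_z}$. At step $k\ge1$, divide $R_{\hat Q}$ into $2^{bd_xd_z}$ equal cubes and shrink each about its center by the factor $1-(k+1)^{-2}$. Assign these bijectively to the children of $\hat Q$. The shrinking factors have product $1/2$, so the side of $R_Q$ lies in $[\tau_k/8,\tau_k/4]$.

Let $\theta_Q$ be a rescaling of a fixed smooth cutoff with values in $[0,1]$, equal to one on $\frac32R_Q$ and supported in $2R_Q$, and extend it evenly. The cubes of one generation are disjoint and congruent, and $2R_Q\subset\frac32R_{\hat Q}$. Therefore
$$\sum_{Q\text{ child of }\hat Q}\theta_Q\le3^{d_z}\theta_{\hat Q}. \tag{12}$$
For the indices $\lambda=(Q,y)$, choose distinct odd wavelets $u_\lambda$ in $R_Q$ of resolution $bd_xk+\ell_0$. Then $\delta_k^{d_x/2}|u_\lambda|\le C\theta_Q$, and neither $\ell_0$ nor $C$ depends on $b$.

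Put $\tilde h_Q=\int h_Q(y)\kappa_{\hat Q,y}\,dy$ and define the even kernels
$$H_k=\sum_{Q\in\mathcal Q_k}\theta_Q(z)h_Q(x),\qquad G_k=\sum_{Q\in\mathcal Q_k}\theta_Q(z)\,(h_Q-\tilde h_Q)(x).$$
Since $\langle h_Q-\tilde h_Q,f\rangle=\langle h_Q,f-A_{\hat Q}f\rangle$, we have $G_kA_{k-1}=0$ and $\int G_k\,dx=0$. By (3) and (12), there is $C_1\ge1$ **independent of $b$** such that
$$G_k\ge H_k-C_1H_{k-1},\qquad|S_k|\le C_1(H_k+H_{k-1}).$$
Hence $N_k=G_k+S_k/(2C_1)$ satisfies $N_k\ge\frac12H_k-2C_1H_{k-1}$.

Choose $b$ so large that $2C_12^{-bd_z\gamma}\le1/4$. The negative part of each generation is then absorbed by the preceding one:
$$\sum_{k=1}^K\delta_k^\gamma N_k\ge\frac14\sum_{k=1}^K\delta_k^\gamma H_k-\frac14H_0.$$
From now on constants may depend on $b$. Bounded overlap and $\tau_k^{d_z}=\delta_k^{d_x}$ give
$$[\partial_x^a\partial_z^{a'}N_k]\lesssim\delta_k^{-|a|}\tau_k^{-|a'|},\qquad[H_k]\lesssim1. \tag{13}$$
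In particular, $\int N_k\,dz$ is uniformly bounded. So is $H_0$. Thus, for small $c>0$,
$$\mathsf p:=1+c\sum_{k\ge1}\delta_k^\gamma\Big(N_k-\int N_k\,dz\Big)\ \ge\ \frac12+\frac c4\sum_{k\ge1}\delta_k^\gamma H_k. \tag{14}$$
The series converges in the norm $[\cdot]$, and both marginals of $\mathsf p$ are uniform. Its odd part is a positive multiple of $\sum_k\delta_k^\gamma S_k$. By (13), all parts of Lemma A.1 apply with $K_k=c\delta_k^\gamma N_k$. ∎

### C.2 The Well-Posed Case

Choose $\epsilon\in(0,1)$ with $s'<(1-\epsilon)s/\rho$, and construct $\mathsf p$ as above with $\gamma=\epsilon$. We will add an atom and use the surplus in (14) to cancel its low-order moments.

Let $\vartheta_Q$ be an even smooth cutoff with values in $[0,1]$, equal to one on $R_Q$. On $\{z_1\le1/2\}$, let it be supported in the cube from which $R_Q$ was shrunk. Within generation $k$, take these cutoffs to be translates of one another on that half, with $|\partial^a\vartheta_Q|\lesssim(k^2/\tau_k)^{|a|}$.

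Let $U_Q$ be the uniform density on $Q$, and let $Q'$ be the ancestor of $Q$ in generation $j(k)=\lfloor(1-\epsilon)k\rfloor\le k-1$. Define
$$e_Q=U_Q-U_{\hat Q},\qquad\tilde e_Q=\int e_Q(y)\kappa_{Q',y}\,dy,$$
$$E_k=\sum_{Q\in\mathcal Q_k}\vartheta_Q(z)e_Q(x),\qquad\tilde E_k=\sum_{Q\in\mathcal Q_k}\vartheta_Q(z)\tilde e_Q(x).$$
Both kernels integrate to zero in $x$. They also integrate to zero in $z$, because the $e_Q$ sum to zero over siblings.

**Positivity.** Set $\vartheta_{\mathcal X}=1$. The cutoffs of the children of $Q$ sum to at most $\vartheta_Q$. Summation by parts therefore shows that $1+\sum_{k\le K}E_k(z,\cdot)$ is a convex combination of the densities $U_Q$.

Next, $e_Q$ has mean zero and support of diameter $O(\delta_k)$. The gradient bound in (3) gives
$$|\tilde E_k|\lesssim(\delta_k/\delta_{j(k)})H_{j(k)}\le\delta_{j(k)}^\epsilon H_{j(k)},$$
and $\tilde E_k=0$ if $j(k)=0$. Each value of $j(k)$ occurs boundedly often. By (14), for small $c'>0$ all the kernels
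$$\mathsf p+c'\sum_{k\le K}(E_k-\tilde E_k)$$
are nonnegative and have uniform marginals.

**The limit.** The set $\mathcal C=\bigcap_k\bigcup_{Q\in\mathcal Q_k}R_Q$ has measure $8^{-d_z}$. Each $z\in\mathcal C$ determines nested cubes $Q$ shrinking to a point $\chi(z)$. Within a generation, the sets $\mathcal C\cap R_Q$ have equal measure, so $\chi$ sends the uniform law on $\mathcal C$ to the uniform law on $\mathcal X$.

For $z\in\mathcal C$, the density $1+\sum_{k\le K}E_k(z,\cdot)$ converges weakly to the point mass at $\chi(z)$. The same holds at $\iota z$, and outside $\mathcal C\cup\iota\mathcal C$ the series terminates. The series $\sum_k\tilde E_k$ converges in $[\cdot]$. We thus obtain a limiting design with uniform marginals. The approximating operators are contractions and converge on continuous functions, so they converge strongly on $L^1$ and $L^2$ to its operator $T$.

**Well-posedness.** On $\mathcal C$ we have $Tf=c'f\circ\chi+\mathcal Kf$. Here $\mathcal K$ is a norm-convergent sum of operators with bounded kernels, so it is compact. Hence
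$$\|f\|_2\lesssim\|Tf\|_2+\|\mathcal Kf\|_2.$$
The added kernels are even, so $T$ is still injective by Lemma A.1(1). Suppose that $\|f_i\|_2=1$ and $Tf_i\to0$. The last display and compactness give a convergent subsequence, whose limit is a unit vector in the kernel of $T$. This is impossible, so $\|Tf\|_2\asymp\|f\|_2$.

**Smoothness.** We have $(E_k-\tilde E_k)f=E_k(f-A_{j(k)}f)$. Schur's test and (4) yield
$$\|\partial^a(E_k-\tilde E_k)f\|_p\lesssim k^{2M}\,\tau_k^{(1-\epsilon)s/\rho-|a|}\,\|f\|_{B^s_{p,q}},\qquad|a|\le M.$$
Since $s'<(1-\epsilon)s/\rho$, the summation in the proof of Lemma A.1(3) bounds the series in $B^{s'}_{p,q}$. The contribution of $\mathsf p$ is smoother still. ∎

## D Proofs of the Lower Bounds

Norms of functions of $z$ now refer to $L^2(P_Z)$ unless indicated otherwise. Put
$$\Gamma_k=\sum_\ell\|T\omega_{k,\ell}\|^2.$$
For a regular design, the functions $2^{kd_x/2}\omega_{k,\ell}$ form a Riesz basis of $P_r^{/k}$ with constants uniform in $k$. Hence, for any bounded operator $A$,
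$$\|A\Pi_k\|_{\rm HS}^2\asymp2^{kd_x}\sum_\ell\|A\omega_{k,\ell}\|^2. \tag{15}$$

### D.1 A Large Subspace on Which $T$ Is Small

Let $P\in\mathcal M_\alpha(L)$, $d_z<d_x$ and $\delta=2^{-k}$. We use the version $Tf(z)=\mathbb Ef(g(z,V))$. Partition $\mathcal Z$ into cubes $S$ of side $\delta$. Let $\mathcal A_{\ell,S}$ be the event that $g(S,V)$ meets $\{\omega_{k,\ell}>0\}$, and let $\mu_{\ell,S}$ be its probability. Then
$$\sum_\ell\mu_{\ell,S}\lesssim1,\qquad\sum_{\ell,S}P_Z(S)\mu_{\ell,S}^2\lesssim\Gamma_k. \tag{16}$$
The first bound holds because $g(S,v)$ has diameter $O(\delta)$. For the same reason, on $\mathcal A_{\ell,S}$ we have $\sum_{|\ell'-\ell|\le C}\omega_{k,\ell'}(g(z,V))=1$ for every $z\in S$. Thus $\mu_{\ell,S}\le\sum_{|\ell'-\ell|\le C}T\omega_{k,\ell'}(z)$. Squaring, integrating and summing gives the second bound.

For large $k$, choose a set $J$ of $|J|\asymp\delta^{-d_x}$ B-splines with disjoint supports inside $\mathcal X$. For $\beta\in\mathbb R^J$ put $f_\beta=\sum_{\ell\in J}\beta_\ell\omega_{k,\ell}$, so that $\|f_\beta\|^2_{L^2(\mathcal X)}\asymp|\beta|^2/|J|$.

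**Lemma D.1.** *For all large $k$, uniformly over $\mathcal M_\alpha(L)$, there is a subspace $\mathcal E\subset\mathbb R^J$ of dimension at least $|J|/4$ on which*
$$\|Tf_\beta\|^2\lesssim\delta^{2(\alpha\rho-1)}\min\{\delta^{d_x-d_z},\Gamma_k\}\,\|f_\beta\|^2_{L^2(\mathcal X)}.$$

*Proof.* Call $\ell\in J$ *heavy* if $\mu_{\ell,S}>A\delta^{d_x-d_z}$ for some $S$. By (16), there are at most $C\delta^{-d_x}/A$ heavy indices. This is at most $|J|/4$ for a large constant $A$. The set $J'$ of remaining indices satisfies, again by (16),
$$\sum_{\ell\in J'}\sum_SP_Z(S)\mu_{\ell,S}^2\lesssim\min\{\delta^{d_x-d_z},\Gamma_k\}. \tag{17}$$

Let $\mathcal W$ be the space of piecewise polynomials of degree at most $r\lceil\alpha\rceil$ on the dyadic cubes of side $\tau$ in $\mathcal Z$. Choose $\tau\asymp\delta^\rho$ so that $\dim\mathcal W\le|J|/4$. Since $\rho>1$, we have $\tau\le\delta$ for large $k$.

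Fix one such cube $R\subset S$ with center $z_R$, and fix $v$. Let $G$ be the Taylor polynomial of $g(\cdot,v)$ at $z_R$ of degree $\lceil\alpha\rceil-1$. Let $\Omega$ be that of $\omega_{k,\ell}$ at $g(z_R,v)$ of degree $r-1$. On $R$ we have $|g-G|\lesssim\tau^\alpha$ and $|G-g(z_R,v)|\lesssim\tau$. The $j$th derivatives of $\omega_{k,\ell}$ are $O(\delta^{-j})$ on $\mathbb R^{d_x}$ for $j\le r$. Therefore
$$|\omega_{k,\ell}(g(z,v))-\Omega(G(z))|\lesssim\tau^\alpha/\delta+(\tau/\delta)^r\lesssim\delta^{\alpha\rho-1},$$
where the last step uses $r(\rho-1)\ge r/d_z\ge\alpha\rho$.

Average this approximation over $\mathcal A_{\ell,S}$, outside which $\omega_{k,\ell}(g(z,V))=0$. It follows that an element of $\mathcal W$ approximates $T\omega_{k,\ell}$ to within $C\delta^{\alpha\rho-1}\mu_{\ell,S}$ on each $S$.

Let $\Pi_{\mathcal W}$ be the orthogonal projection onto $\mathcal W$. By (17), the map $\beta\mapsto(I-\Pi_{\mathcal W})Tf_\beta$ on $\mathbb R^{J'}$ has squared Hilbert–Schmidt norm
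$$\Sigma\lesssim\delta^{2(\alpha\rho-1)}\min\{\delta^{d_x-d_z},\Gamma_k\}.$$
On the orthogonal complement of its first $\lfloor|J|/4\rfloor$ singular vectors, its squared operator norm is at most $4\Sigma/|J|$. Let $\mathcal E$ be the intersection of that complement with the kernel of $\beta\mapsto\Pi_{\mathcal W}Tf_\beta$. Each of the three restrictions removes at most $|J|/4$ dimensions. ∎

### D.2 Proof of Theorem 3.1(1)

Lemma D.1 gives $\|Tf_\beta\|\lesssim\delta^{\bar\gamma}\|f_\beta\|_{L^2(\mathcal X)}$ on $\mathcal E$, with $\bar\gamma=\gamma_*$. If the conditional density is bounded, then $T\omega_{k,\ell}\lesssim\delta^{d_x}$. Since $\sum_\ell T\omega_{k,\ell}=1$, this gives $\Gamma_k\lesssim\delta^{d_x}$, and we may take $\bar\gamma=\gamma_{**}$.

Let $D=\dim\mathcal E$. By Vaaler (1979), every $D$-dimensional central section of $[-1,1]^J$ has volume at least $2^D$. A Euclidean ball of radius $\sqrt D/5$ in $\mathbb R^D$ has volume at most $(\sqrt{2\pi e}/5)^D\le1$. A maximal $\sqrt D/5$-separated subset of $\mathcal E\cap[-1,1]^J$ therefore has at least $2^D$ points.

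For these points, $w_{r,\infty}(f_\beta,t)\lesssim\min\{1,t/\delta\}^r$. So for small $c$, the functions $c\delta^sf_\beta$ lie in the Besov unit ball and are bounded by one. Their pairwise $L^2(\mathcal X)$ distances are of order $\delta^s$.

For each such function $f$, let $Y=Tf(Z)+\eta$, with $\eta\sim N(0,1)$ independent of $(X,Z)$. As in Chen and Reiss (2011), this is an NPIV model with $\xi=\eta+Tf(Z)-f(X)$. The Kullback–Leibler divergence between two such samples is
$$\tfrac n2\|T(f-f')\|^2\lesssim n\delta^{2s+2\bar\gamma}.$$
Take the least $k$ with $\delta^{-(2s+2\bar\gamma+d_x)}\ge Cn$, for a large constant $C$. The divergence is then a small fraction of $D\asymp\delta^{-d_x}$. Fano's inequality gives $\mathcal R_n(P)\gtrsim\delta^{2s}\asymp\varepsilon_n(\bar\gamma)$. ∎

### D.3 Proof of Theorem 3.2(1)

We use (L) to bound $\Gamma_k$. Put $\Sigma_k=\|T\Pi_k\|^2_{\rm HS}\asymp2^{kd_x}\Gamma_k$. Let $\mathsf E$ be the conditional expectation under $P_Z$ given the partition into cubes of side $2^{-k}/k$. On such a cube inside $S$, the function $T\omega_{k,\ell}$ oscillates by $O(\mu_{\ell,S}/k)$. By (15) and (16),
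$$\|(I-\mathsf E)T\Pi_k\|^2_{\rm HS}\le Ck^{-2}\Sigma_k.$$
On the other hand, $\mathsf E$ has rank at most $(k2^k)^{d_z}$, so (L) gives
$$\|\mathsf ET\Pi_k\|_{\rm HS}^2=\|\mathsf ET\Pi_{k-1}\|_{\rm HS}^2+\|\mathsf ET(\Pi_k-\Pi_{k-1})\|_{\rm HS}^2\le\Sigma_{k-1}+Ck^{d_z}2^{k(d_z-2\gamma_1)}.$$
Adding the two bounds yields
$$(1-Ck^{-2})\Sigma_k\le\Sigma_{k-1}+Ck^{d_z}2^{k(d_z-2\gamma_1)}.$$
The product of the factors $1-Ck^{-2}$ over large $k$ is positive. Iterating, $\Sigma_k\lesssim k^{d_z+1}2^{k(d_z-2\gamma_1)_+}$, and hence
$$\Gamma_k\lesssim k^{d_z+1}\,\delta^{\,d_x-d_z+\min\{2\gamma_1,d_z\}}.$$
Apply Lemma D.1 and (R) to a nonzero $\beta\in\mathcal E$. This gives $\delta^{2\gamma_0}\lesssim k^{d_z+1}\delta^{2\gamma_*+\min\{2\gamma_1,d_z\}}$, and letting $k\to\infty$ proves (2). ∎

### D.4 Proof of Theorem 4.2

Suppose that such a design exists, and let $P_z$ be the law of $X$ given $Z=z$. Put $F_i(x)=(\omega_{i,\ell}(x))_\ell$ and $F_i(\nu)=\int F_i\,d\nu$, and use Euclidean norms for these vectors.

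Given $j,k\ge1$, choose a dyadic $\tau\asymp2^{-(k+j)\rho}$ with $\tau^{-d_z}\le\frac12\dim P_r^{/k+j}$. Let $\mathsf E$ be the conditional expectation given the cubes of side $\tau$. Draw a cube according to $P_Z$, and draw $Z,Z'$ independently from $P_Z$ conditioned on it. Both have law $P_Z$. Set
$$\Delta_i=|F_i(P_Z)-F_i(P_{Z'})|\le2.$$
The constants below do not depend on $j$ or $k$.

**The fine scale distinguishes $Z$ from $Z'$.** The kernel of $\mathsf ET$ in $P_r^{/k+j}$ has at least half the dimension of that space, and $T$ is bounded below on it. By (15),
$$2\,\mathbb E\Delta_{k+j}\ge\mathbb E\Delta_{k+j}^2=2\sum_\ell\|(I-\mathsf E)T\omega_{k+j,\ell}\|^2\gtrsim1. \tag{18}$$

**The coarse scale barely does.** Fix $t$ with $1<t<\min\{s,\rho\}$. For any choice of signs, $f=\sum_\ell\pm\,\omega_{k,\ell}$ satisfies $|f|\le1$ and $\|f\|_{B^s_{p,q}}\lesssim2^{ks}$. By (S) and $p'\ge1$, for $0<u\le1$,
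$$w_{r,1}(Tf,u)\lesssim\min\{1,2^{ks}u^{s/\rho}\}\le2^{kt}u^{t/\rho}.$$
Since $t/\rho<1$, Marchaud's inequality gives the same bound for $w_{1,1}(Tf,u)$. By regularity, the density of $(Z,Z')$ is at most $C\tau^{-d_z}1\{|z-z'|_\infty\le\tau\}$. Therefore
$$\mathbb E|Tf(Z)-Tf(Z')|\lesssim2^{kt}\tau^{t/\rho}\asymp2^{-jt}.$$
Averaging over independent signs and applying Khintchine's inequality gives
$$\mathbb E\Delta_k\lesssim2^{-jt}. \tag{19}$$

**Comparing the two scales.** For $a,a'\ge0$ and $x,x'\in\mathcal X$,
$$|aF_i(x)-a'F_i(x')|\asymp|a-a'|+\min\{a,a'\}\min\{1,2^i|x-x'|\}. \tag{20}$$
The upper bound follows from Lipschitz continuity. For the lower bound, the vector on the left has $O(1)$ nonzero entries summing to $a-a'$, which controls $|a-a'|$. It remains to see that $|F_i(x)-F_i(x')|\gtrsim\min\{1,2^i|x-x'|\}$. For distant points the supports are disjoint. For nearby points this follows because B-splines reproduce the linear functions $2^i(\cdot-x)$ with locally bounded coefficients.

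Suppose that each of $\nu,\nu'$ consists of finitely many atoms, more than $3(r+1)2^{-k}$ apart in the maximum norm. Pair an atom of $\nu$ with one of $\nu'$ when they are within $(r+1)2^{-k}$. Each atom has at most one partner. Distinct pairs and unpaired atoms contribute to disjoint coordinates of both $F_k$ and $F_{k+j}$. Applying (20) to each contribution gives
$$|F_{k+j}(\nu-\nu')|\le C2^j|F_k(\nu-\nu')|. \tag{21}$$

Fix $\epsilon>0$ and let $\nu_z$ consist of the atoms of $P_z$ of mass at least $\epsilon$. For each $z$, these atoms have the required separation once $k$ is large. The remainder $P_z-\nu_z$ has no atom of mass $\epsilon$ or more, so by compactness
$$\limsup_{i\to\infty}|F_i(P_z-\nu_z)|^2\le\limsup_{i\to\infty}\max_\ell\int\omega_{i,\ell}\,d(P_z-\nu_z)\le\epsilon.$$
The marginal laws of $Z$ and $Z'$ do not depend on $k$. Hence the reverse Fatou lemma, (21) and (19) give
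$$\limsup_{k\to\infty}\mathbb E\Delta_{k+j}\lesssim2^j\big(2^{-jt}+\sqrt\epsilon\big).$$
Let $\epsilon\to0$ and then $j\to\infty$. Since $t>1$, this contradicts (18). ∎
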